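\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sss}{\mathsf{s}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\push}{\operatorname{push}}
\newcommand{\pop}{\operatorname{pop}}
\newcommand{\eat}{\operatorname{eat}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\ins}[2]{\langle #1\triangleright #2\rangle}
\newcommand{\tr}[1]{[\![#1]\!]}
\newcommand{\er}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\title{The languages of rigid Lambek grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Rigid Lambek grammars, which give each word a single category, were shown by Bonato and Retor\'e to be learnable from proof frames.

Which languages do they generate? We prove that a language has a rigid Lambek grammar with product if and only if it is context-free and its words can be given integer weights so that every sentence weighs $1$. This condition is decidable. It also characterises rigid pregroup grammars and, for languages without one-word sentences, rigid Lambek grammars with a single division.

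We deduce the whole hierarchy of $k$-valued Lambek grammars, which has exactly two levels with the product and exactly three without it. We also answer two questions of Kuznetsov on grammars with a complex goal category. One category per word and one division suffice for every context-free language without the empty string, and the empty string can be generated too when empty antecedents are allowed. Finally, learning rigid Lambek grammars from bracketings and dependency trees is as hard as learning all context-free languages from strings.
\end{abstract}

\section{Presentation}

Learning algorithms for categorial grammars usually rest on a bound on lexical ambiguity. A grammar is \emph{$k$-valued} when no word has more than $k$ categories, and \emph{rigid} when it is $1$-valued. Such a bound raises two questions:
\begin{enumerate}
\item From what data can these grammars be learnt?
\item Which languages can they describe?
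\end{enumerate}

For basic categorial grammars, Kanazawa \cite{Kan98}, building on \cite{BP90}, proved that the $k$-valued grammars are learnable from strings and that their generative power grows strictly with $k$. B\'echet and Foret \cite{BF05} obtained a strict hierarchy for the non-associative Lambek calculus without product.

For Lambek grammars, attention went mostly to the first question. Rigid grammars cannot be learnt from strings \cite{FL02}, but Bonato and Retor\'e \cite{BR14} showed that they can be learnt from \emph{proof frames}, that is, from proof nets whose atoms have lost their names. These authors end with two concerns: rigidity may be too restrictive, and proof frames carry a great deal of structure. Both depend on the second question, and Bonato \cite{Bon06} had already pointed out that a theory of rigid Lambek grammars was missing, in particular a hierarchy theorem.

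There is one obvious limitation. Derivable sequents preserve the signed number of occurrences of the sentence category $\sss$ \cite{vB91}. A rigid lexicon therefore gives each word an integer weight, and each sentence has total weight $1$. So the language $\{aa\}$ is not rigid. Our main result is that, among context-free languages, \emph{this is the only limitation}.

The closest earlier result is due to Safiullin \cite{Saf07}: every context-free language without the empty string has a rigid Lambek grammar, provided that $\sss$ is replaced with a complex goal category depending on the language. Kuznetsov \cite{Kuz21} extended this to the calculus with empty antecedents. Both constructions use the two divisions. Kuznetsov asked whether one division suffices, and whether the empty string can be generated. With the goal $\sss$, these theorems yield languages whose sentences begin with a special marker, which carries all the weight. They make a collapse of the hierarchy plausible, but they do not identify the rigid languages or the level of the collapse. Vishnikin and Okhotin \cite{VO25} showed that rigid basic categorial grammars generate a homomorphic encoding of every context-free language, again with two divisions and a complex goal.

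We borrow several ideas. Encoding symbols by categories with trivial counts comes from \cite{Saf07,Kuz21,VO25}. Replacing a word with a block that lists all its possible uses goes back to Greibach \cite{Gre73} and is the method of \cite{VO25}. Section~\ref{common} is a one-division relative of the conjoinability results of Lambek and Pentus \cite{Lam58,Pen94}. Pregroups were used to bound Lambek languages from above in \cite{BF03}. Our construction adds a way of choosing with a single division and arbitrary weights, together with a proof that it does not overgenerate even in a pregroup.

\begin{description}
\item[Section~\ref{reminder}] recalls the calculi and defines unit weights.
\item[Sections~\ref{instr}, \ref{common} and \ref{lexicon}] read categories as the instructions of a pushdown automaton, and pack all the instructions of a word into one sequence of categories.
\item[Section~\ref{sound}] proves that these sequences generate exactly the intended language.
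\item[Section~\ref{main}] derives the characterisation, the hierarchy and the answers to Kuznetsov's questions.
\item[Section~\ref{learning}] returns to learning.
\end{description}

\section{Lambek grammars and pregroups: a brief reminder}
\label{reminder}

We call the elements of the finite alphabet $\Sigma$ \emph{words}, and the strings in a language its \emph{sentences}. The empty string or sequence is $\eps$.

\subsection{Calculi and grammars}

Categories are built from atoms, one of which is $\sss$, with $/$, $\backslash$ and $\otimes$. We write $\LL$ for the Lambek calculus with product \cite{Lam58}, whose antecedents are non-empty, and $\LL^*$ for the variant allowing empty antecedents. Fragments are named after their connectives, as in $\LL(\backslash,/)$, $\LL(/)$ and $\LL^*(/)$. Cut is admissible in all of them, and each calculus is conservative over its fragments.

A grammar gives each word a finite set of categories. It generates $a_1\cdots a_n$ when $A_1,\dots,A_n\vdash\sss$ is derivable for some choice of categories $A_i$ of the $a_i$. Except in theorem~\ref{goal}, the goal is always the atom $\sss$.

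For a sequence $\Delta=B_1,\dots,B_m$ we put
$$A/[\Delta]=(\cdots(A/B_m)\cdots)/B_1,\qquad A/[\eps]=A.$$
Thus $A/[\Delta],\Delta\vdash A$, and $\Gamma\vdash A/[\Delta]$ is equivalent to $\Gamma,\Delta\vdash A$, provided that $\Gamma\neq\eps$ in the case of $\LL$. We write $\Gamma\vdash\Delta$ when $\Gamma$ can be cut into $\Gamma_1,\dots,\Gamma_m$ with $\Gamma_i\vdash B_i$. This relation is transitive and compatible with concatenation.

The following facts are standard.

\begin{proposition}\label{head}
In $\LL(/)$ and in $\LL^*(/)$:
\begin{enumerate}
\item if $\sss,\Gamma\vdash\sss$ then $\Gamma=\eps$;
\item $\sss/A,\Gamma\vdash\sss$ if and only if $\Gamma\vdash A$.
\end{enumerate}
In $\LL(\backslash,/)$, if $A\vdash\sss$ then $A=\sss$.
\end{proposition}

\begin{proof}
Consider cut-free derivations. A sequent $\sss,\Gamma\vdash\sss$ with $\Gamma\neq\eps$ is not an axiom, and any rule producing it has a premise of the same form. This gives the first point. In the second point, the implication from right to left is a rule. Conversely, if the last rule acts on the initial $\sss/A$, the first point shows that its argument is all of $\Gamma$. Otherwise we apply the induction hypothesis and then the same rule. Finally, a left rule of $\LL(\backslash,/)$ needs at least two categories in the antecedent. \qed
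\end{proof}

\subsection{Pregroups and linkings}

A \emph{term} is a symbol $y^n$, where $y$ is an atom and $n\in\mathbb Z$. The \emph{free pregroup} \cite{Lam99} consists of the strings of terms, with the preorder generated by
$$u\,y^{n+1}y^n\,v\ \le\ uv\ \le\ u\,y^ny^{n+1}\,v.$$
The first inequality is a \emph{contraction}. The adjoints $u^l$ and $u^r$ are obtained by reversing $u$ and adding respectively $1$ and $-1$ to all exponents. They satisfy $u^lu\le\eps\le uu^l$ and $uu^r\le\eps\le u^ru$. A pregroup grammar assigns strings of terms to words, and accepts when their concatenation is $\le\sss^0$.

Categories are translated by
$$\tr y=y^0,\quad \tr{B/A}=\tr B\tr A^l,\quad \tr{A\backslash B}=\tr A^r\tr B,\quad \tr{A\otimes B}=\tr A\tr B,$$
and sequences by concatenation. We use two facts from \cite{Lam99,Bus01}:
\begin{itemize}
\item If $\Gamma\vdash A$ in $\LL^*$, and in particular in $\LL$, then $\tr\Gamma\le\tr A$.
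\item If $u\le t$, where $t$ is empty or is a single term, then $u$ reduces to $t$ by contractions alone.
\end{itemize}

Such a reduction is recorded by a \emph{linking}. Each contraction gives a link with a \emph{left end} $y^{n+1}$ and a \emph{right end} $y^n$. Links do not cross, and every term lying under a link is linked to another term under that link. A set of occurrences is \emph{self-linked} when each of its members is linked to another member. So $u\le\eps$ if and only if $u$ has a linking which makes it self-linked. A self-linked string remains self-linked if we delete all terms of a given atom, or delete a link together with everything under it.

We write $\er\Gamma$ for $\tr\Gamma$ with all terms $\sss^n$ deleted.

\subsection{Unit weights}

The \emph{count} $\#u$ of a string of terms is the sum of $(-1)^n$ over its terms $\sss^n$, and $\#\Gamma=\#\tr\Gamma$. If $u\le v$ then $\#u=\#v$. In particular a self-linked string has count $0$.

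\begin{definition}
A \emph{unit weight} for $K\subseteq\Sigma^+$ is a map $h:\Sigma\to\mathbb Z$, extended additively to strings, such that $h(w)=1$ for every $w\in K$.
\end{definition}

\begin{proposition}\label{necessary}
The language of a rigid $\LL$, $\LL^*$ or pregroup grammar is context-free and has a unit weight.
\end{proposition}

\begin{proof}
Context-freeness is due to Pentus \cite{Pen93} and, for pregroups, to Buszkowski \cite{Bus01}. Let $h(a)$ be the count of the category of $a$, or $0$ if it has none. \qed
\end{proof}

\begin{proposition}\label{linear}
Let $K$ be generated by a context-free grammar with start symbol $S$ and without useless nonterminals. Then $h$ is a unit weight for $K$ if and only if it extends to the nonterminals so that $h(S)=1$ and $h(X)=h(\gamma)$ for every rule $X\to\gamma$.
\end{proposition}

\begin{proof}
The condition is sufficient because rewriting then preserves the weight. Conversely, choose terminal strings $u,v$ with $S\Rightarrow^*uXv$. Every terminal string derived from $X$ has weight $1-h(uv)$, and we take this number as $h(X)$. \qed
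\end{proof}

\begin{example}\label{ex}
The rules $S\to aSb\mid bSa\mid a$ generate a language with the unit weight $h(a)=1$, $h(b)=-1$. The word $b$ acts like $\sss\backslash(\sss\backslash\sss)$ in $aab$ and like $(\sss/\sss)/\sss$ in $baa$. A rigid grammar must allow both uses and still reject $aba$.
\end{example}

From here to the end of section~\ref{sound} we fix a non-empty context-free language $K\subseteq\Sigma^+$ with a unit weight $h$, and $\vdash$ denotes derivability in $\LL(/)$.

\section{Categories as stack instructions}
\label{instr}

\subsection{Instructions}

In a proof of $\sss$ read from left to right, the pending hypotheses behave like a stack whose top is on the right. For sequences $V$ and $U$, the \emph{instruction}
$$\ins VU=\sss/[\,\sss/[U],\,V\,]$$
removes $V$ from this stack and puts $U$ in its place. We abbreviate
$$\push(U)=\ins\eps U,\qquad \pop(V)=\ins V\eps,\qquad I=\ins\eps\eps=\sss/\sss.$$
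We also need a category which discards what follows it:
$$\eat(\Gamma)=\sss/[\Gamma,\sss].$$
Their translations are
\begin{equation}\label{transl}
\tr{\ins VU}=\sss^0\,\tr V^l\,\tr U^{ll}\,\sss^1,\qquad
\tr{\eat(\Gamma)}=\sss^0\sss^1\,\tr\Gamma^l .
\end{equation}

\begin{proposition}\label{laws}
The following hold for all sequences.
\begin{enumerate}
\item $\ins VU\vdash\ins{W,V}{W,U}$.
\item $\ins VU,\ins UW\vdash\ins VW$.
\item If $U\vdash U'$ then $\ins VU\vdash\ins V{U'}$.
\item If $\Gamma\vdash\Delta$ then $\eat(\Delta),\Gamma\vdash I$ and $\eat(\Delta)\vdash\eat(\Gamma)$.
\item $I,\eat(\Gamma)\vdash\eat(\Gamma)$, and for every instruction $E$ both $I,E\vdash E$ and $E,I\vdash E$.
\end{enumerate}
\end{proposition}

\begin{proof}
Move the arguments of the succedent to the antecedent. Points 1, 2 and 3 then follow respectively from
$$\sss/[W,U],W\vdash\sss/[U],\qquad \ins UW,\sss/[W]\vdash\sss/[U],\qquad \sss/[U']\vdash\sss/[U].$$
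Both claims of point 4 follow from $\eat(\Delta),\Gamma,\sss\vdash\sss$. The first claim of point 5 follows from $\eat(\Gamma),\Gamma,\sss\vdash\sss$ and $I,\sss\vdash\sss$, and the others from points 1 and 2. \qed
\end{proof}

In particular $\push(U),\pop(U)\vdash I$ and $\push(U),\push(W)\vdash\push(U,W)$. We shall use these laws freely.

\subsection{An automaton without loops of weight zero}

Every context-free language without the empty string has a grammar, which can be computed, whose rules have the forms $X\to a$ and $X\to a\gamma b$, where $a,b$ are words and $\gamma$ is a string of nonterminals. This is the double Greibach normal form \cite{Ros67,Eng92}.

Take such a grammar for $K$. In each rule of the second form, replace the final $b$ with a new nonterminal $M_b$, called a \emph{marker}, whose only rule is $M_b\to b$. Then remove useless nonterminals. Every rule now reads $X\to aY_1\cdots Y_m$, and
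\begin{equation}\label{marker}
\text{if $m\ge1$, then $Y_m$ is a marker and $X$ is not.}
\end{equation}
We extend $h$ to nonterminals by proposition~\ref{linear}.

\begin{definition}
Each rule $X\to aY_1\cdots Y_m$ gives the word $a$ the \emph{ordinary move} $(X,Y_m\cdots Y_1)$. When $X=S$ it also gives $a$ the \emph{initial move} $(\eps,Y_m\cdots Y_1)$. A move $(\alpha,\beta)$ of either kind takes any stack $\gamma\alpha$ to $\gamma\beta$. A \emph{run} on $a_1\cdots a_n$, with $n\ge1$, is a sequence of moves of $a_1,\dots,a_n$ applied in succession.
\end{definition}

In example~\ref{ex} the moves are as follows.
$$
\begin{array}{c|l|l}
\ \text{word}\ &\ \text{ordinary moves} &\ \text{initial moves}\\ \hline
a &\ (S,M_bS),\ (S,\eps),\ (M_a,\eps)\ &\ (\eps,M_bS),\ (\eps,\eps)\\
b &\ (S,M_aS),\ (M_b,\eps) &\ (\eps,M_aS)
\end{array}
$$
The sentence $aab$ has a run through the stacks $\eps$, $M_bS$, $M_b$, $\eps$.

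\begin{proposition}\label{runs}
The runs have the following properties.
\begin{enumerate}
\item $w\in K$ if and only if $h(w)=1$ and there is a run on $w$ from $\eps$ to $\eps$. The first move of such a run is initial and the others are ordinary.
\item No run on a string of weight $0$ leads from a stack back to the same stack.
\end{enumerate}
\end{proposition}

\begin{proof}
For a move $(\alpha,\beta)$ of $a$, the number $h(a)-h(\alpha)+h(\beta)$ is $0$ if the move is ordinary and $1$ if it is initial. Hence a run on $w$ from a stack to itself has exactly $h(w)$ initial moves.

A run from $\eps$ must begin with an initial move. The runs from $\eps$ to $\eps$ with no other initial move are the leftmost derivations from $S$. This proves point 1.

For point 2, suppose that a run made of ordinary moves leads from $\gamma$ to $\gamma$. Number the stack positions from the bottom, and let $r\le|\gamma|$ be the lowest position ever popped. A move that pops position $r$ must push something, since otherwise the run would either pop a lower position next or end with too short a stack. By (\ref{marker}), such a move finds a non-marker at position $r$ and leaves a marker there. So position $r$ holds a non-marker at the start and a marker at the end, a contradiction. \qed
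\end{proof}

\subsection{Coding the stack}

We use the nonterminals as atoms, together with further distinct atoms $p,q,c,d,x,z$. Put $P=\push(\sss)$ and $\bar P=\pop(\sss)$, whose counts are $1$ and $-1$. Let $T(n)$ consist of $n$ copies of $P$ if $n\ge0$, and of $-n$ copies of $\bar P$ otherwise. The code of a nonterminal is the sequence
$$\code(X)=p/X,\ X/p,\ q/q,\ T(-h(X)),$$
and stacks are coded by concatenation.

\begin{definition}
The instruction of an ordinary move $(X,\beta)$ is $\ins{\code(X)}{\code(\beta)}$. The instruction of an initial move $(\eps,\beta)$ is $\push(\sss,\code(\beta))$.
\end{definition}

Every instruction of a word $a$ has count $h(a)$.

For a stack $\beta$ put $O_\beta=\er{\code(\beta)}^{ll}$ and $C_\beta=\er{\code(\beta)}^l$. By (\ref{transl}), the instruction $E$ of a move $(\alpha,\beta)$ satisfies $\er E=C_\alpha O_\beta$. For a single nonterminal,
$$O_X=p^2X^3X^2p^3q^2q^3,\qquad C_X=q^2q^1p^2X^1X^2p^1 .$$
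These strings behave as an opening and a closing bracket.

\begin{proposition}\label{dyck}
If a concatenation of strings $O_X$ and $C_X$ is $\le\eps$, then it is well bracketed: it can be emptied by repeatedly deleting factors $O_XC_X$.
\end{proposition}

\begin{proof}
Let $u$ be such a concatenation, non-empty and self-linked. Its terms of exponent $3$ are left ends and its terms of exponent $1$ are right ends. Moreover, a term $p^2$ which immediately follows $q^3$ is a left end, because the last term under a link cannot be a left end.

As $u$ cannot end with $q^3$, it contains a closing bracket. Let $C_X$ be the first one. Its $X^1$ is linked to the $X^2$ of some earlier $O_X$. If another opening bracket came in between, its $p^2$ would be a left end and would need a $p^1$ under this link, where there is none. So $u$ contains the factor
$$O_XC_X=p^2\,X^3\,(X^2p^3q^2q^3q^2q^1p^2X^1)\,X^2\,p^1,$$
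in which the part in parentheses is self-linked.

The first $p^2$ begins $u$ or follows $q^3$, so it is a left end, and so is $X^3$. The final $p^1$ is a right end, and so is the $X^2$ just before it, being the last term under the link of $p^1$. As links do not cross, these two left ends are linked to these two right ends. Thus $O_XC_X$ is self-linked. We delete it and conclude by induction. \qed
\end{proof}

\section{One sequence deriving all the instructions of a word}
\label{common}

We now build a sequence which derives every instruction of a given word. It may derive much else. That will do no harm, because the lexicon only uses it to describe material to be discarded.

\begin{proposition}\label{glue}
If $D_1\vdash\push(U)$ and $D_2\vdash\push(U)$, then there is a sequence $D$ which derives every instruction derived by $D_1$ or by $D_2$.
\end{proposition}

\begin{proof}
Put $Z=\eat(\push(U)),\push(U),\pop(U)$ and $D=D_1,Z,D_2$.

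Since $\push(U),\pop(U),D_2\vdash\push(U)$, we have $Z,D_2\vdash I$. So $D$ derives the instructions derived by $D_1$.

Since $\eat(\push(U)),\push(U)\vdash I$, we have $D_1,Z\vdash\push(U),I,\pop(U)\vdash I$. So $D$ derives the instructions derived by $D_2$. \qed
\end{proof}

Write $U\approx U'$ when some sequence derives both $\push(U)$ and $\push(U')$.

\begin{proposition}\label{congr}
The relation $\approx$ is an equivalence relation compatible with concatenation. If $U\vdash U'$ then $U\approx U'$. If $U,U\vdash U$ then $U\approx\eps$.
\end{proposition}

\begin{proof}
Transitivity follows from proposition~\ref{glue}. Compatibility with concatenation and the second claim follow from proposition~\ref{laws}. For the last claim consider the sequence $\push(U,U),\pop(U)$. It derives $\push(U)$. When $U,U\vdash U$ it also derives $\push(U),\pop(U)$, hence $I=\push(\eps)$. \qed
\end{proof}

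\begin{proposition}\label{lower}
For every word $a$ with at least one move, there is a sequence $D_a$ which derives all the instructions of $a$ and does not contain the atoms $c,d,x,z$.
\end{proposition}

\begin{proof}
Define an involution $A\mapsto\bar A$ on the categories used in codes: it exchanges $p/X$ with $X/p$, exchanges $P$ with $\bar P$, and fixes $q/q$. In every case
$$A,\bar A,A\vdash A.$$
For $P$ and $\bar P$ this follows from $P,\bar P\vdash I$. By the last claim of proposition~\ref{congr}, each of the sequences $(A,\bar A)$, $(q/q)$ and $(I)$ is $\approx\eps$. Since $P,I\vdash\sss$, we also have $\sss\approx P$.

Let $E=\ins VU$ be an instruction of $a$, with $V=A_1,\dots,A_m$, and put $\bar V=\bar A_m,\dots,\bar A_1$. The relations just obtained remove from $\bar V,U$ all pairs $p/X,X/p$ and all categories $q/q$. They replace $\sss$ with $P$ and cancel $P$ against $\bar P$. What remains has the same count as $E$, so
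\begin{equation}\label{normal}
\bar V,U\ \approx\ T(h(a)).
\end{equation}

Next let $F_A$ be the sequence $\push(\bar A,A),\pop(A)$. It derives $\push(\bar A)$. It also derives $\pop(A)$, because
$$\push(\bar A,A)\vdash\ins A{A,\bar A,A}\vdash\ins AA.$$
Therefore $F_{A_m},\dots,F_{A_1},\push(U)$ derives both $E$ and $\push(\bar V,U)$. By (\ref{normal}) and proposition~\ref{glue}, some sequence derives both $E$ and $\push(T(h(a)))$.

The latter instruction does not depend on $E$, so repeated use of proposition~\ref{glue} gives $D_a$. No step introduces $c,d,x$ or $z$. \qed
\end{proof}

Note that $\#D_a=h(a)$, since $D_a$ derives an instruction of $a$.

\section{A block of categories for each word}
\label{lexicon}

The block of a word lists its instructions, each preceded by a category able to discard it. One further category discards one of these discarding categories, and thereby lets one instruction act. The atoms $c$, $d$ and $x$ serve to control this choice.

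\begin{definition}\label{block}
For a sequence $\Gamma$ put
$$Q(\Gamma)=\pop(c),\ \ins xx,\ \Gamma,\ \push(d).$$
If the word $a$ has the instructions $E_1,\dots,E_k$, with $k\ge1$, its \emph{block} is
$$\Pi_a=\push(c),\ \eat(\eat(Q(D_a))),\ G_1,\dots,G_k,\ \pop(d),\ I,$$
where
$$G_j=\eat(Q(E_j)),\ \pop(c),\ I,\ E_j,\ \push(d).$$
If $a$ has no move, $\Pi_a=z$. For $w=a_1\cdots a_n$ we put $\Pi_w=\Pi_{a_1},\dots,\Pi_{a_n}$.
\end{definition}

\begin{proposition}\label{complete}
If $w\in K$ then $\Pi_w\vdash\sss$.
\end{proposition}

\begin{proof}
We first show that $\Pi_a\vdash E_j,I$ for every $j$. As $I\vdash\ins xx$, the last four categories of $G_i$ derive $Q(E_i)$, so $G_i\vdash I$ for every $i$. As $D_a\vdash E_j$, we have $\eat(Q(E_j))\vdash\eat(Q(D_a))$. Hence
$$G_1,\dots,G_{j-1},\eat(Q(E_j))\ \vdash\ \eat(Q(D_a)),$$
and the second category of $\Pi_a$ can discard this part of the block. We obtain
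$$\Pi_a\ \vdash\ \push(c),I,\pop(c),I,E_j,\push(d),I,\dots,I,\pop(d),I\ \vdash\ E_j,I.$$

Now choose for each word of $w$ the instruction of its move in a run given by proposition~\ref{runs}. The first instruction pushes $\sss$ under the coded stack, and the others act above this $\sss$. By proposition~\ref{laws} they compose to $\push(\sss)=\sss/I$. Every $I$ except the last is absorbed, so $\Pi_w\vdash\sss/I,I\vdash\sss$. \qed
\end{proof}

\section{The blocks do not overgenerate}
\label{sound}

Fix $w=a_1\cdots a_n$ and a linking which reduces $\tr{\Pi_w}$ to $\sss^0$. No block is $z$, since $z^0$ would have no partner. Each $G_j$ has count $0$, so $\#\Pi_a=\#D_a=h(a)$, and therefore $h(w)=1$.

By (\ref{transl}), a block with its terms $\sss^n$ deleted reads
\begin{equation}\label{erased}
\er{\Pi_a}=c^2\;c^3x^3x^4\,\er{D_a}^{ll}\,d^4\;
\prod_{j=1}^k\Big(d^3_j\,\er{E_j}^l\,x^3x^2\,c^2_j\,c^1_j\,\er{E_j}\,d^2_j\Big)\;d^1,
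\end{equation}
where the subscripts on $c$ and $d$ only serve to name occurrences. The proof uses the following notions.
\begin{description}
\item[Guards] are the terms with atom $c$ or $d$.
\item[The skeleton] of a block is its string of guards,
$$c^2\,c^3\,d^4\ (d^3_1c^2_1c^1_1d^2_1)\cdots(d^3_kc^2_kc^1_kd^2_k)\ d^1 .$$
The guards $c^3$ and $d^4$ are always left ends, while $c^1_j$ and $d^1$ are always right ends.
\item[A long link] joins guards of two different blocks.
\end{description}

\begin{proposition}\label{prefix}
If a non-empty prefix of a skeleton is self-linked, then its first $c^2$ is linked to some $c^1_j$. Moreover, either the prefix ends with this $c^1_j$, or it is the whole skeleton and $d^2_j$ is linked to $d^1$.
\end{proposition}

\begin{proof}
The first $c^2$ is linked to some $c^1$, so the prefix contains $c^3$ and $d^4$. Let $c^2_j$ be the partner of $c^3$. Then $d^3_j$ is the last guard under this link, so it is a right end and is linked to $d^4$. The guards between $c^3$ and $c^2_j$ are now unavailable to the first $c^2$, whose partner is therefore $c^1_j$ or a later guard. So $c^1_j$ belongs to the prefix, and the only partner left for it is the first $c^2$. If the prefix contains $d^2_j$, all guards to its left are taken, so it is linked to $d^1$. \qed
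\end{proof}

Suppose that the whole skeleton of a block is self-linked. If we delete from (\ref{erased}) the two links named in proposition~\ref{prefix}, with everything under them, only $\er{E_j}$ remains. We say that the block \emph{selects} $E_j$.

It remains to exclude long links. The guards force an innermost long link to enclose a loop of the automaton, and counting $\sss$ shows that this loop has weight $0$. This is where the double Greibach normal form is needed.

\begin{proposition}\label{nolong}
There is no long link.
\end{proposition}

\begin{proof}
Otherwise take a long link with no other long link under it. Let its left end $\lambda$ be in block $i$ and its right end $\rho$ in block $i'>i$. Every guard under it is linked to a guard of the same block, also under it. In particular the blocks strictly between $i$ and $i'$ select instructions. Let $W$ be the concatenation of the strings $\er E$ for these instructions.

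\smallskip\noindent\emph{The left end.} In block $i$, the guard $d^1$ is not a left end, so it comes after $\lambda$. It is linked to some $d^2_j$ after $\lambda$. The preceding guard $c^1_j$ is not a left end either, so it comes after $\lambda$, and so does its partner. Hence $\lambda$ precedes $c^2_j$.

If $\lambda=d^3_j$, then $c^1_j$ is linked to $c^2_j$. Otherwise $d^3_j$ comes after $\lambda$. The guards $d^2$ to its right in the block are taken, so it is linked to $d^4$, which thus comes after $\lambda$. The only partner after $\lambda$ then left for $c^1_j$ is $c^2_j$. Now $c^3$ has no possible partner in the block, so it does not come after $\lambda$, and $\lambda=c^3$.

So $\lambda$ is $d^3_j$ or $c^3$. In both cases $c^2_j$ is linked to $c^1_j$ and $d^2_j$ to $d^1$.

\smallskip\noindent\emph{Heights.} Call the \emph{height} of a guard the count of the prefix of $\tr{\Pi_w}$ before it. The string under a link has count $0$, so $\lambda$ and $\rho$ have the same height. Put $H_t=h(a_1\cdots a_t)$. By (\ref{transl}), the translation of a block begins with $\sss^0c^2\sss^1\sss^0\sss^1\sss^2c^3$, while that of each $G_m$ begins with $\sss^0\sss^1\sss^2d^3$ and ends with $d^2\sss^1$. The first two categories of block $t$ have total count $h(a_t)$, and each $G_m$ has count $0$. Hence, in block $t$:
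\begin{itemize}
\item the first $c^2$ and $c^3$ have height $H_{t-1}+1$;
\item all the guards $d^3_m$ and $d^2_m$ have height $H_t+1$.
\end{itemize}

\noindent\emph{First case: $\lambda=d^3_j$.} Then $\rho$ is some $d^2_m$ of block $i'$, and the heights give $h(a_{i+1}\cdots a_{i'})=0$. By proposition~\ref{prefix}, the first $c^2$ of block $i'$ is linked to $c^1_m$. Let $E'$ be the $m$-th instruction of that block.

In the string under the long link, delete all links between guards with everything under them, and then all terms with atom $\sss$ or $x$. By (\ref{erased}) we get
$$\er{E_j}^l\,\er{E_j}\;W\,\er{E'}\ \le\ \eps .$$
Let $(\alpha,\beta)$ be the move of $E_j$. Then $\er{E_j}=C_\alpha O_\beta$ and $\er{E_j}^l=O_\beta^lO_\alpha$. In a pregroup, $u^lv\le\eps$ implies $vu^r\le uu^lvu^r\le uu^r\le\eps$. Taking $u=O_\beta$, for which $u^r=C_\beta$, we obtain
$$O_\alpha C_\alpha\;O_\beta\;W\,\er{E'}\;C_\beta\ \le\ \eps .$$
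By proposition~\ref{dyck} this string is well bracketed. So the moves appearing in $W\er{E'}$ form a run on $a_{i+1}\cdots a_{i'}$ from $\beta$ to $\beta$. This contradicts proposition~\ref{runs}.

\smallskip\noindent\emph{Second case: $\lambda=c^3$.} Then $\rho$ is a term $c^2$. The guards of block $i'$ before $\rho$ are self-linked, and by proposition~\ref{prefix} they cannot end with a $d^3_m$. So $\rho$ is the first $c^2$ of its block, and the heights give $h(a_i\cdots a_{i'-1})=0$.

Perform the same deletions as above, but keep the atom $x$. This leaves the self-linked string
$$x^3x^4\,\er{D_{a_i}}^{ll}\,\er{E_j}^l\,x^3x^2\;\er{E_j}\,W .$$
Its first term must be linked to its only $x^2$. Hence $\er{E_j}W\le\eps$. By proposition~\ref{dyck}, the corresponding moves form a run on $a_i\cdots a_{i'-1}$ from $\eps$ to $\eps$. This again contradicts proposition~\ref{runs}. \qed
\end{proof}

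\begin{theorem}\label{blocks}
From a context-free grammar for $K\subseteq\Sigma^+$ and a unit weight for $K$, one can compute non-empty sequences $\Pi_a$ of categories built with $/$ alone such that, for every $w\in\Sigma^+$, the following are equivalent:
\begin{enumerate}
\item $w\in K$;
\item $\Pi_w\vdash\sss$ in $\LL(/)$;
\item $\Pi_w\vdash\sss$ in $\LL^*$;
\item $\tr{\Pi_w}\le\sss^0$ in the free pregroup.
\end{enumerate}
\end{theorem}

\begin{proof}
If $K$ is empty take $\Pi_a=z$. Otherwise take the blocks of definition~\ref{block}, whose construction is effective. Proposition~\ref{complete} says that 1 implies 2, and the implications from 2 to 3 and from 3 to 4 hold for all sequents.

Assume 4. We have seen that $h(w)=1$. By proposition~\ref{nolong} every skeleton is self-linked, so each block $t$ selects an instruction $E^{(t)}$ of $a_t$. The string $\er{\Pi_w}$ is self-linked, hence so is $\er{E^{(1)}}\cdots\er{E^{(n)}}$. By proposition~\ref{dyck} the selected moves form a run on $w$ from $\eps$ to $\eps$, and $w\in K$ by proposition~\ref{runs}. \qed
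\end{proof}

\section{Rigid languages and the $k$-valued hierarchy}
\label{main}

\subsection{The characterisation}

The product turns a block into a single category. Without the product we use
$$R_a=\push(\Pi_a)=\sss/(\sss/[\Pi_a]),$$
and we write $R_w$ for the sequence of these categories along $w$.

\begin{proposition}\label{rotate}
Let $w\in\Sigma^+$ and let $\Theta$ be a sequence of categories built with $/$. In $\LL^*(/)$,
$$R_w,\Theta\vdash\sss\quad\text{if and only if}\quad\Theta,\Pi_w\vdash\sss .$$
The same holds in $\LL(/)$, except when $w$ is a single word and $\Theta=\eps$, in which case the left-hand sequent is not derivable.
\end{proposition}

\begin{proof}
By proposition~\ref{head}, $R_a,\Gamma\vdash\sss$ is equivalent to $\Gamma\vdash\sss/[\Pi_a]$. This is equivalent to $\Gamma,\Pi_a\vdash\sss$, together with $\Gamma\neq\eps$ in the case of $\LL(/)$. Apply this once for each word of $w$. After the first step $\Gamma$ is never empty. \qed
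\end{proof}

\begin{theorem}\label{char}
For a language $K\subseteq\Sigma^+$ the following are equivalent:
\begin{enumerate}
\item $K$ is context-free and has a unit weight;
\item $K$ has a rigid $\LL$ grammar;
\item $K$ has a rigid $\LL^*$ grammar;
\item $K$ has a rigid $\LL^*(/)$ grammar;
\item $K$ has a rigid pregroup grammar.
\end{enumerate}
If $K$ has no one-word sentence, they are also equivalent to the existence of a rigid $\LL(/)$ grammar, and to the existence of a rigid $\LL(\backslash,/)$ grammar.
\end{theorem}

\begin{proof}
Each condition implies 1 by proposition~\ref{necessary}. Assume 1 and apply theorem~\ref{blocks}. For 2 and 3 give $a$ the product of the categories of $\Pi_a$, whose translation is $\tr{\Pi_a}$. For 5 give it $\tr{\Pi_a}$. For 4 and for the last claim give it $R_a$, and use proposition~\ref{rotate} with $\Theta=\eps$. \qed
\end{proof}

The proviso on one-word sentences cannot be replaced with any decidable condition that would give an exact characterisation.

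\begin{corollary}
Given a context-free grammar, one can decide in polynomial time whether its language has a rigid $\LL$ grammar. The same question is undecidable for $\LL(\backslash,/)$ and for $\LL(/)$.
\end{corollary}

\begin{proof}
The empty language is rigid. For any other language, remove the useless nonterminals. By theorem~\ref{char} and proposition~\ref{linear}, the first question is then whether a system of linear equations has an integer solution, which is decidable in polynomial time \cite{KB79}.

For a context-free $J\subseteq\{0,1\}^+$ consider $K=(J\cup\{\eps\})\,a\ \cup\ \{0,1\}^*\,b$. If $J=\{0,1\}^+$, we generate $K$ by giving $\sss/\sss$ to $0$ and $1$, and $\sss$ to $a$ and $b$. Conversely, in a rigid $\LL(\backslash,/)$ grammar for $K$, both $a$ and $b$ have category $\sss$ by proposition~\ref{head}. They are then interchangeable, so $J=\{0,1\}^+$. This equality is undecidable. \qed
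\end{proof}

\subsection{The hierarchy}

\begin{theorem}\label{hierarchy}
Consider context-free languages without the empty string.
\begin{enumerate}
\item For $\LL$, $\LL^*$, $\LL^*(/)$ and pregroups, all of them have a $2$-valued grammar, and some have no rigid grammar.
\item For $\LL(\backslash,/)$ and $\LL(/)$, all of them have a $3$-valued grammar, and the classes of $1$-, $2$- and $3$-valued languages are distinct.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a new copy $\hat a$ of each word $a$, and put $\hat K=\{\hat au\mid au\in K\}$. This language is context-free, and has the unit weight $h(\hat a)=1$, $h(a)=0$. Take a rigid grammar for $\hat K$ and give $a$ the categories of both $a$ and $\hat a$. The resulting $2$-valued grammar generates $K$. The language $\{aa\}$ has no unit weight. This proves point 1.

In $\LL(/)$ the same construction generates $K\setminus\Sigma$ with the categories $R_a$ and $R_{\hat a}$. In particular $\{aa\}$ is $2$-valued. Add the category $\sss$ to each word of $K\cap\Sigma$. Consider a derivable sequent using a new assignment, and write it as $R_u,\sss,\Theta\vdash\sss$ by singling out the first such use. Then $\sss,\Theta,\Pi_u\vdash\sss$, by proposition~\ref{rotate} if $u\neq\eps$. So $u$ and $\Theta$ are empty by proposition~\ref{head}. The new assignments thus add exactly the one-word sentences of $K$.

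Finally, suppose that $\{a,aa\}$ has a $2$-valued $\LL(\backslash,/)$ grammar. One category of $a$ is $\sss$, by proposition~\ref{head}. The two words of $aa$ cannot use the same category, since the total count is odd. So there is a second category $A$, with $\sss,A\vdash\sss$ or $A,\sss\vdash\sss$. A cut gives $\sss,A,A\vdash\sss$ or $A,A,\sss\vdash\sss$. Hence $aaa$ is generated, a contradiction. \qed
\end{proof}

\subsection{Grammars with a complex goal}

We can now answer the two questions of \cite{Kuz21} mentioned in the presentation.

\begin{theorem}\label{goal}
For every context-free $K\subseteq\Sigma^*$ there are categories $R_a$, for $a\in\Sigma$, and a category $H$, all built with $/$ alone, such that:
\begin{itemize}
\item for every $w\in\Sigma^+$, $w\in K$ if and only if $R_w\vdash H$ in $\LL(/)$;
\item for every $w\in\Sigma^*$, $w\in K$ if and only if $R_w\vdash H$ in $\LL^*(/)$.
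\end{itemize}
\end{theorem}

\begin{proof}
Let $\$$ be a new word. The language $\$K$ has the unit weight which is $1$ on $\$$ and $0$ elsewhere. Apply theorem~\ref{blocks} to it and put $H=\sss/[\Pi_\$]$. For the strings $w$ considered, $R_w\vdash H$ is equivalent to $R_w,\Pi_\$\vdash\sss$. This is equivalent to $\Pi_\$,\Pi_w\vdash\sss$, trivially if $w=\eps$ and by proposition~\ref{rotate} otherwise. The last sequent is derivable exactly when $w\in K$. \qed
\end{proof}

Kuznetsov \cite{Kuz12} showed that any finite set of atoms can be replaced with one-division categories over a single atom, by a substitution which preserves and reflects derivability in the one-division fragment of $\LL$. Applying it to the $R_a$ and to $H$ gives the following.

\begin{corollary}
With a complex goal, every context-free language without the empty string has a Lambek grammar with one category per word, one division and one atom.
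\end{corollary}

\section{Consequences for learning}
\label{learning}

The algorithm of \cite{BR14} identifies in the limit the set of proof frames of any rigid Lambek grammar with product. Theorem~\ref{char} tells us which string languages it covers.

\begin{corollary}
The string languages of the grammars in the class learnt by this algorithm are exactly the context-free languages with a unit weight. They include every context-free language once its sentences are ended with a full stop that is used nowhere else.
\end{corollary}

The frames in question are those of a rigid grammar for the language. The corollary does not say that the algorithm can use the frames of an arbitrary ambiguous lexicon.

One may hope to replace proof frames with the annotations found in treebanks, which only relate the words of a sentence. Write a natural deduction of $\LL(/)$ as a $\beta$-normal $\eta$-long $\lambda$-term, with constants $f_1,\dots,f_n$ for the occurrences of words. Its \emph{bracketing} consists of the non-empty sets of the form $\{i\mid f_i\text{ occurs in }t\}$, where $t$ is a subterm. In its \emph{dependency tree}, $j$ is a descendant of $i$ when $f_j$ occurs in an argument of $f_i$. The \emph{treebank} of a grammar is the set of its sentences, each taken with the bracketing and the dependency tree of any of its deductions.

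\begin{proposition}\label{comb}
For every context-free $K\subseteq\Sigma^+$ one can compute a rigid $\LL(/)$ grammar for $\$K$ in whose treebank every bracketing is right-branching and every word but the first depends on the preceding word.
\end{proposition}

\begin{proof}
Take the categories $R_a$ for $\$K$. With $/$ alone, the head of a normal deduction of an atom is its leftmost hypothesis, since eliminations take their arguments on the right. So the head is $f_1$. Its only argument abstracts the hypotheses of the block of the first word, which are placed to the right of the remaining words, and its body is again a deduction of $\sss$. By induction the term is
$$f_1(\lambda\bar y_1.\,f_2(\lambda\bar y_2.\cdots f_n(\lambda\bar y_n.\,t)\cdots)),$$
where no word occurs in $t$. \qed
\end{proof}

These annotations depend only on the length of the sentence. A learner for the treebanks of rigid Lambek grammars therefore yields a learner for all context-free languages $K\subseteq\Sigma^+$ from bare strings: it suffices to prefix each string with $\$$ and to supply the right-branching annotation.

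\begin{corollary}
The treebanks of rigid $\LL(/)$ grammars cannot be identified in the limit from positive examples, even over two words. It is undecidable whether two such grammars have the same treebank.
\end{corollary}

\begin{proof}
Apply proposition~\ref{comb} to the languages $\{a,\dots,a^n\}$ and to $a^+$. We get a strictly increasing chain of treebanks together with its union, and no class containing these is learnable \cite{Gold67}. The same proposition reduces the equivalence problem for context-free grammars to the equality of treebanks. \qed
\end{proof}

\section{Conclusion and possible extensions}

The two concerns raised in \cite{BR14} have a common explanation. A single Lambek category can hold all the uses of a word and let the proof choose among them. Rigidity therefore excludes only the context-free languages that fail a linear test. For the same reason the choices can be hidden from bracketings and dependency trees, so these annotations cannot take the place of proof frames. A restriction meant to make Lambek grammars learnable from treebanks has to constrain the form of the categories as well as their number.

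Our categories are large and have no linguistic motivation, and the construction preserves strings only. It would be interesting to know which sets of dependency trees, or of sentences paired with meanings, have rigid grammars. We also leave open the product-free rigid languages with one-word sentences. Such a language must be closed under replacing a one-word sentence, wherever that word occurs, with an arbitrary sentence. We do not know whether this closure property, added to context-freeness and a unit weight, is sufficient.

\begin{thebibliography}{99}

\bibitem{BF03} B\'echet, D., Foret, A.: $k$-valued non-associative Lambek categorial grammars are not learnable from strings. In: Proceedings of ACL 2003, 351--358

\bibitem{BF05} B\'echet, D., Foret, A.: $k$-valued non-associative Lambek grammars (without product) form a strict hierarchy of languages. In: Logical Aspects of Computational Linguistics, LNCS 3492, Springer (2005)

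\bibitem{vB91} van Benthem, J.: Language in Action. North-Holland (1991)

\bibitem{Bon06} Bonato, R.: A study on learnability for rigid Lambek grammars. arXiv:cs/0608033 (2006)

\bibitem{BR14} Bonato, R., Retor\'e, C.: Learning Lambek grammars from proof frames. arXiv:1310.0576 (2013)

\bibitem{Bus01} Buszkowski, W.: Lambek grammars based on pregroups. In: Logical Aspects of Computational Linguistics, LNCS 2099, Springer (2001) 95--109

\bibitem{BP90} Buszkowski, W., Penn, G.: Categorial grammars determined from linguistic data by unification. Studia Logica 49 (1990) 431--454

\bibitem{Eng92} Engelfriet, J.: An elementary proof of double Greibach normal form. Information Processing Letters 44 (1992) 291--293

\bibitem{FL02} Foret, A., Le Nir, Y.: Rigid Lambek grammars are not learnable from strings. In: Proceedings of COLING 2002

\bibitem{Gold67} Gold, E.M.: Language identification in the limit. Information and Control 10 (1967) 447--474

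\bibitem{Gre73} Greibach, S.A.: The hardest context-free language. SIAM Journal on Computing 2 (1973) 304--310

\bibitem{Kan98} Kanazawa, M.: Learnable Classes of Categorial Grammars. CSLI (1998)

\bibitem{KB79} Kannan, R., Bachem, A.: Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM Journal on Computing 8 (1979) 499--507

\bibitem{Kuz12} Kuznetsov, S.: Lambek grammars with one division and one primitive type. Logic Journal of the IGPL 20 (2012) 207--221

\bibitem{Kuz21} Kuznetsov, S.: Complexity of the infinitary Lambek calculus with Kleene star. Review of Symbolic Logic 14 (2021). arXiv:2005.00404

\bibitem{Lam58} Lambek, J.: The mathematics of sentence structure. American Mathematical Monthly 65 (1958) 154--170

\bibitem{Lam99} Lambek, J.: Type grammar revisited. In: Logical Aspects of Computational Linguistics, LNCS 1582, Springer (1999) 1--27

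\bibitem{Pen93} Pentus, M.: Lambek grammars are context free. In: Proceedings of LICS 1993, 429--433

\bibitem{Pen94} Pentus, M.: The conjoinability relation in Lambek calculus and linear logic. Journal of Logic, Language and Information 3 (1994) 121--140

\bibitem{Ros67} Rosenkrantz, D.J.: Matrix equations and normal forms for context-free grammars. Journal of the ACM 14 (1967) 501--507

\bibitem{Saf07} Safiullin, A.N.: Derivability of admissible rules with simple premises in the Lambek calculus. Moscow University Mathematics Bulletin 62 (2007)

\bibitem{VO25} Vishnikin, M., Okhotin, A.: Categorial grammars with unique category assignment. arXiv:2505.14559 (2025)

\end{thebibliography}

\end{document}
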